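\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_Q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Talagrand's Inequality for Networked Examples:\\ The Threshold Is Degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked sample, every example is a function of independent objects, and each object is shared by at most $k$ examples. Sums over such a sample concentrate no matter how many objects an example contains. We ask whether convex Lipschitz statistics do as well, that is, whether Talagrand's inequality survives. For $n$ examples described by a few bits or a few real numbers each, the answer changes between $k=2$ and $k=3$. For $k=2$ the inequality holds up to logarithmic factors, with both Gaussian tails, even if every two examples overlap. For $k=3$ the variance can grow like a power of $n$, and for $k=4$ this already happens with one bit per example. For arbitrary $k$ and binary examples we prove the tail bound $2\exp(-ct^4/(k^2n))$, and we show that its exponent is optimal up to logarithmic factors once $k$ exceeds about $\log^2 n$. The proofs rest on a bound for the total information that the objects can reveal about the sample.
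\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{wang} model dependent training data by a hypergraph. The vertices are independent objects, and each hyperedge is an example computed from the objects it contains. They show that an average of $n$ examples obeys the Hoeffding and Bernstein inequalities with $n/k$ in place of $n$, where $k$ is the maximum degree. The size of the hyperedges plays no role. Their most striking case is a hypergraph $H_n$ in which all pairs of examples overlap but no three have an object in common. Its dependency graph is complete, and still it is worth $n/2$ independent examples.

Many statistics are not averages. For independent data, norms, eigenvalues and suprema are handled by the inequality of \citet{talagrand}: a convex $1$-Lipschitz function of bounded independent variables has Gaussian tails at a scale that does not depend on $n$. We ask for which degrees $k$ this remains true of networked examples, when nothing is assumed about the size of the hyperedges.

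We consider examples with $q$ possible values and, by rounding, bounded feature vectors in $\R^d$. The objects are arbitrary. Our results are the following.
\begin{itemize}
\item For $k=2$, Talagrand's inequality holds up to a factor $\log q$ and further logarithms (Theorem~\ref{thm:two}). This covers $H_n$.
\item For $k=3$ it fails by a power of $n$, with $O(\log n)$ bits per example or in a fixed dimension $d$. For $k=4$ it fails with one bit per example (Theorem~\ref{thm:lower}).
\item For every $k$, McDiarmid's inequality with equal constants holds with effective sample size of order $n/(k^2\log q)$. Talagrand's inequality holds with $t^4/(k^2n\log q)$ in place of $t^2$ (Theorem~\ref{thm:all}).
\item The fourth power is not an artifact. For binary examples and $k\ge\lceil\log n\rceil^2$, the exponent $t^4/(k^2n)$ is optimal up to logarithmic factors. For large constant $k$ the variance reaches $n^{1/2-O(1/\sqrt k)}$, against the upper bound $O(k\sqrt n)$ (Theorem~\ref{thm:lower}).
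\end{itemize}

\subsection{Related work}

The bounds for sums follow from the generalized H\"older inequality of \citet{finner}. Families of degree $k$ are also called read-$k$ families \citep{gavinsky}.

The closest work is \citet{paulin}. He proves McDiarmid's and Talagrand's inequalities in the same model, with the exponent divided by a multiple of $kl$, where $l$ bounds the size of a hyperedge. For $H_n$ we have $l\ge n-1$, and these bounds say nothing. Our bounds do not involve $l$.

Other extensions of the inequality of \citet{mcdiarmid} work with the dependency graph. \citet{usunier} and \citet{ralaivola} build on the fractional colorings of \citet{janson}, and \citet{zhang} use forest complexity. These parameters cannot distinguish $H_n$ from $n$ copies of one example. Convex concentration is also known under mixing conditions \citep{marton,samson}, which a bound on the degree does not imply.

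A bounded networked vector is subgaussian. It is therefore dominated in convex order by a Gaussian vector \citep{vanhandel,song}. This controls the mean of a convex statistic. Our lower bounds show that it does not control the fluctuations around that mean, even for networked vectors of constant degree.

Several tools in the proofs are standard. We use the entropy method \citep{blm} in martingale form \citep{chl}, and we follow the conditional law of the sample as in localization schemes \citep{cheneldan}. We also use a coupling in the style of \citet{marton}, the atomic decomposition of martingales \citep{herz}, and the sampling argument of \citet{newman}. The counterexamples are built from expander codes \citep{sipser}.

\section{Model}\label{sec:model}

Throughout, $n,q\ge2$, logarithms are natural, and $c,C$ are positive absolute constants whose values may change. We write
\[B=\log(eq).\]

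\subsection{Networked examples}

\begin{definition}[Networked sample]
Let $G$ be a finite hypergraph with hyperedges $e_1,\dots,e_n$, and let $(X_v)$ be independent random variables indexed by its vertices. A random vector $Y=(Y_1,\dots,Y_n)$ is \emph{$G$-networked} if each $Y_i$ is a measurable function of $(X_v)_{v\in e_i}$. Example $i$ \emph{reads} the objects in $e_i$. The sample has \emph{degree $k$} if every object is read by at most $k$ examples.
\end{definition}

A noisy label fits this definition, since its noise is an object read by one example. Unless stated otherwise, each $Y_i$ takes values in $[q]=\{1,\dots,q\}$.

\subsection{The statistics}

\begin{definition}[Talagrand function]
A function $F:[q]^n\to\R$ \emph{has weights} $\alpha:[q]^n\to\R_+^n$ if
\begin{equation}\label{eq:weights}
F(y)-F(y')\le\sum_{i:\,y_i\ne y_i'}\alpha_i(y)\qquad\text{for all }y,y'.
\end{equation}
It is a \emph{Talagrand function} if it has weights with $\|\alpha(y)\|_2\le1$ for all $y$.
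\end{definition}

This is the usual class of functions to which Talagrand's inequality applies. For independent examples, all of them have Gaussian tails and variance $O(1)$. Their oscillation is at most $\sqrt n$. Three cases are of particular interest.

\paragraph{Bounded differences.} Constant weights give the functions in McDiarmid's inequality, normalized so that the squared constants sum to at most one.

\paragraph{Convex distance.} For nonempty $A\subseteq[q]^n$, let
\[d_T(y,A)=\max_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{z\in A}\sum_{i:\,y_i\ne z_i}\alpha_i .\]
A maximizing $\alpha$ serves as $\alpha(y)$.

\paragraph{Convex Lipschitz functions.} Suppose the $q$ values are points in the unit ball of $\R^d$, and $F$ is convex and $1$-Lipschitz on $\R^{nd}$. Then $F/2$ is a Talagrand function. Its weights are the norms of the $n$ blocks of a subgradient of $F$.

\section{Intuition and examples}\label{sec:intuition}

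Expose the objects one at a time. An object can move the conditional mean of $F(Y)$ only to the extent that it carries information about $Y$, and there are at most $n\log q$ nats to be revealed.

\begin{example}[Many objects, little information]
On $H_n$, let each pair of examples share a fair bit, and let each example report the parity of its bits. There are $\binom n2$ objects, and each affects two examples. But the conditional law of $Y$ is uniform on an affine subspace of $\mathbb F_2^n$, so it changes at most $n$ times during the exposure.
\end{example}

This accounting is enough when all weights are equal. With unequal weights it matters which examples are charged for the information.

\begin{example}[A hub should be charged once]\label{ex:star}
Let $n-1$ examples each report one bit, and let a last example, the hub, report the parity of all of them. Every object is informative and is read by the hub. Charging the hub at each step gives a variance bound of order $n$ for $F(y)=y_n$, whose variance is $1/4$.
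\end{example}

We will show that for each object, one of its readers can be exempted from the charge (Lemma~\ref{lem:free}). We can also choose the order of exposure so that some reader has small weight. When $k=2$, this takes care of all readers. When $k\ge3$ it does not, and the obstacle is real.

\begin{example}[Bits and their syndrome]
Let the sample consist of $m$ bits and of $h\ll m$ parity checks of an expander code. To move the sum of the bits by one standard deviation, about $\sqrt m$ bits must be flipped. Such a flip either changes about $\sqrt m$ checks, which is far more than $\sqrt h$, or it involves far more than $\sqrt m$ bits. Hence two events of constant probability are far apart in convex distance.
\end{example}

\section{Concentration inequalities}\label{sec:upper}

We begin with two reductions, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:bits}
A networked sample of degree $k$ can be approximated arbitrarily well in total variation by one of degree $k$ whose objects are finitely many fair bits. If $k=2$, then $Cn^3B$ bits suffice for error $e^{-n}$.
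\end{lemma}

\begin{lemma}\label{lem:trunc}
For every Talagrand function $F$ and every $\tau>0$ there is a function $F_\tau$ with $F\le F_\tau\le F+1/(4\tau)$ whose weights satisfy $\|\alpha(y)\|_2\le1$ and $\|\alpha(y)\|_\infty\le\tau$.
\end{lemma}

We also use Herbst's argument \citep[Chapter~6]{blm}. Write $\Ent(W)=\E W\log W-\E W\log\E W$, and let $\xi$ be a bounded random variable. If $\Ent(e^{\lambda\xi})\le\Lambda\lambda^2\E e^{\lambda\xi}$ for $|\lambda|\le\lambda_0$, then
\begin{equation}\label{eq:herbst}
\log\E e^{\lambda(\xi-\E\xi)}\le\Lambda\lambda^2
\end{equation}
in the same range. If \eqref{eq:herbst} holds for all $\lambda$, then $\Pr(|\xi-\E\xi|\ge t)\le2e^{-t^2/(4\Lambda)}$.

\subsection{The information budget}

Let the objects be $m$ fair signs, each read by at least one example, and let $P$ be their law. Expose them one at a time, in an order that may depend on the values seen so far. The exposed values $\eps_1,\dots,\eps_m$ are independent fair signs. Let $\F_s$ be generated by the first $s$ of them. A quantity indexed by $s$ is \emph{predictable} if it is $\F_{s-1}$-measurable.

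Let $I_s$ be the set of readers of the object exposed at step $s$. Let $n_s$ be the number of examples that still read an unexposed object just before step $s$. Let $\mu_s$ be the law of $Y$ given $\F_s$, and put
\[r_s(y)=\E[\eps_s\mid\F_{s-1},\,Y=y],\]
with $r_s=0$ outside the support of $\mu_{s-1}$. Then $I_s$, $n_s$ and the function $r_s$ are predictable, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
\mu_s=(1+\eps_sr_s)\,\mu_{s-1}.
\end{equation}
A \emph{fiber} at step $s$ is a subset of $[q]^n$ obtained by fixing the coordinates outside $I_s$. Given $\F_{s-1}$, these coordinates are independent of $\eps_s$. Hence
\begin{equation}\label{eq:fiber}
\sum_{y\in\Phi}r_s(y)\,\mu_{s-1}(y)=0\qquad\text{for every fiber }\Phi.
\end{equation}

Now let $D:[q]^n\to(0,\infty)$ satisfy $\E D(Y)=1$, and let $Q$ be the measure with density $D(Y)$ with respect to $P$. Define
\[D_s=\E[D(Y)\mid\F_s],\qquad g_s=\EQ[\eps_s\mid\F_{s-1}],\qquad \delta_s=\EQ[r_s(Y)^2\mid\F_{s-1}]^{1/2}.\]
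Note that $D_s=D_{s-1}(1+g_s\eps_s)$.

\begin{lemma}\label{lem:budget}
We have $\Ent(D(Y))\le\EQ\sum_sg_s^2$. If $\log D$ changes by at most $1$ when one coordinate is changed, then for every integer $a\ge1$,
\begin{equation}\label{eq:budget}
\EQ\sum_{s:\,n_s\le a}\delta_s^2\le2Ba,\qquad\text{and moreover}\qquad\EQ\sum_s\frac{\delta_s^2}{n_s}\le2B\log(en).
\end{equation}
\end{lemma}

\begin{proof}
First,
\[\Ent(D(Y))=\EQ\sum_s\log(1+g_s\eps_s)\le\EQ\sum_sg_s\eps_s=\EQ\sum_sg_s^2.\]

Conditionally on $Y$, the measures $P$ and $Q$ agree. Writing $r=r_s(Y)$, we get from \eqref{eq:bayes} that
\[\EQ\Big[\log\frac{\mu_s(Y)}{\mu_{s-1}(Y)}\,\Big|\,\F_{s-1},Y\Big]=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)\ge\frac{r^2}2 .\]
Let $\sigma$ be the number of steps with $n_s>a$. It is a stopping time, because $n_s$ is predictable and nonincreasing. Summing over $s>\sigma$ and using $\mu_m(Y)=1$ gives
\[\EQ\sum_{s>\sigma}\delta_s^2\le2\,\EQ\log\frac1{\mu_\sigma(Y)}\le2\,\EQ\log\sum_{y:\,\mu_\sigma(y)>0}\frac{D(y)}{D_\sigma}.\]
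The last step is Jensen's inequality, since under $Q$ the law of $Y$ given $\F_\sigma$ is $D\mu_\sigma/D_\sigma$. At time $\sigma$ at most $a$ coordinates are undetermined. So the last sum has at most $q^a$ terms, each at most $e^a$. This proves the first bound in \eqref{eq:budget}. The second follows from the first and the identity
\[\frac1{n_s}=\frac1n+\sum_{a=1}^{n-1}\frac{\one\{n_s\le a\}}{a(a+1)}.\qedhere\]
\end{proof}

\subsection{Arbitrary degree}

\begin{theorem}\label{thm:all}
Let $Y$ be a networked sample of degree $k$ with values in $[q]^n$, and let $t>0$. If $F$ changes by at most $1$ when one coordinate is changed, then
\begin{equation}\label{eq:mcd}
\Pr\big(|F(Y)-\E F(Y)|\ge t\big)\le2\exp\Big(-\frac{t^2}{8k^2Bn}\Big).
\end{equation}
If $F$ is a Talagrand function, then $\Var F(Y)\le6k\sqrt{Bn}$ and
\begin{equation}\label{eq:quartic}
\Pr\big(|F(Y)-\E F(Y)|\ge t\big)\le2\exp\Big(-\frac{t^4}{8k^2Bn}\Big).
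\end{equation}
\end{theorem}

\begin{proof}
For \eqref{eq:mcd} we prove \eqref{eq:herbst} with $\xi=F(Y)$ and $\Lambda=2k^2Bn$. This statement is preserved under limits in total variation, so by Lemma~\ref{lem:bits} we may assume that the objects are fair bits. It is trivial for $|\lambda|>1$, since the oscillation of $F$ is at most $n$.

For $|\lambda|\le1$ let $D=e^{\lambda F}/\E e^{\lambda F(Y)}$, and use any order of exposure. On a fiber $\Phi$ we have $0\le D-\min_\Phi D\le|\lambda|kD$. By \eqref{eq:fiber},
\[D_{s-1}|g_s|=\Big|\sum_yD(y)r_s(y)\mu_{s-1}(y)\Big|\le|\lambda|k\sum_yD(y)|r_s(y)|\mu_{s-1}(y)\le|\lambda|k\,D_{s-1}\delta_s .\]
Lemma~\ref{lem:budget} with $a=n$ gives $\Ent(D(Y))\le2k^2Bn\lambda^2$, and Herbst's argument applies.

For \eqref{eq:quartic} take $\tau=1/(2t)$ in Lemma~\ref{lem:trunc}. If $F$ deviates from its mean by $t$, then $F_\tau$ deviates from its mean by at least $t/2$, so $F_\tau/\tau$ deviates by at least $t^2$. Now apply \eqref{eq:mcd} to $F_\tau/\tau$. Integrating \eqref{eq:quartic} gives $\Var F(Y)\le(8\pi k^2Bn)^{1/2}$.
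\end{proof}

\subsection{Degree two}

Suppose now that each of the $m$ fair bits has one or two readers. By adding unused bits to one hyperedge, we may assume that $m=2^{L-1}$ for an integer $L$. Put
\[\eta=\frac1{800L}.\]
Fix $\lambda>0$ and a function $f$ whose weights satisfy
\begin{equation}\label{eq:hyp}
\|\alpha(y)\|_2\le\lambda,\qquad\|\alpha(y)\|_\infty\le\eta\qquad\text{for all }y.
\end{equation}
Fix a sign $\varsigma\in\{-1,1\}$ and let $D=e^{\varsigma f}$. We add a constant to $f$ so that $\E D(Y)=1$.

We choose the order of exposure as follows. Before step $s$, consider the $n_s$ examples that still read an unexposed bit. Let $\ell_s$ be one that minimizes $\EQ[\alpha_i(Y)^2\mid\F_{s-1}]$, and let $w_s$ be the minimum. By \eqref{eq:hyp},
\begin{equation}\label{eq:light}
w_s\le\lambda^2/n_s .
\end{equation}
Expose a new bit read by $\ell_s$. Let $j_s$ be its other reader, or $j_s=\ell_s$ if there is none. Thus $I_s=\{\ell_s,j_s\}$.

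The next lemma is the main step. It treats together all the steps with $j_s=j$, and it charges example $j$ only once for them.

\begin{lemma}\label{lem:free}
Fix $j\in[n]$. Let $h_1,\dots,h_m$ be predictable, with $h_s=0$ unless $j_s=j$, and with $|\sum_{u\le s}h_u\eps_u|\le1/2$ for all $s$. Then
\[\EQ\sum_sh_s\eps_s\le23\,\EQ\big[\alpha_j(Y)\one\{h\not\equiv0\}\big]+45L\,\EQ\sum_s|h_s|\sqrt{w_s}\,\delta_s .\]
\end{lemma}

\begin{proof}
Let $M_s=1+\varsigma\sum_{u\le s}h_u\eps_u$. This is a $P$-martingale with values in $[1/2,3/2]$. Write $M_s=M_{s-1}(1+\gamma_s\eps_s)$. Then $\gamma_s$ is predictable, $|\gamma_s|<1$, and $M_{s-1}|\gamma_s|=|h_s|$. Let $\E'$ denote expectation under the measure $P'$ with density $M_m$. Let $\psi=\varsigma D$, which is an increasing function of $f$. Then
\begin{equation}\label{eq:pairing}
\EQ\sum_sh_s\eps_s=\E'\psi(Y)-\E\psi(Y).
\end{equation}

\emph{Step 1: a path between the two laws.} Under $P'$ we construct $Y^m=Y,Y^{m-1},\dots,Y^0$, using fresh randomness at each step. Given $Y^s=y$, we \emph{jump} with probability
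\[\frac{(\gamma_sr_s(y))_+}{1+\gamma_sr_s(y)}\le|\gamma_sr_s(y)|.\]
After a jump, $Y^{s-1}$ is drawn from the fiber of $y$ with probabilities proportional to $(\gamma_sr_s)_-\,\mu_{s-1}$. Otherwise $Y^{s-1}=y$. Let $\chi_s$ be the indicator of a jump. By \eqref{eq:fiber}, this rule is well defined and maps the measure $(1+\gamma_sr_s)\mu_{s-1}$ to $\mu_{s-1}$.

We claim that under $P'$ the law of $Y^s$ given $\F_s$ is $\mu_s$. This is clear for $s=m$. If it holds for $s$, then by \eqref{eq:bayes} the law of $Y^s$ given $\F_{s-1}$ is $(1+\gamma_sr_s)\mu_{s-1}$. The jump rule is $\F_{s-1}$-measurable, so the claim holds for $s-1$.

In particular $Y^0$ has law $\mu_0$, and \eqref{eq:pairing} equals $\E'[\psi(Y^m)-\psi(Y^0)]$. Also, for $u\ge s$ and any $\F_{s-1}$-measurable function $\phi:[q]^n\to\R_+$,
\begin{equation}\label{eq:compare}
\E'[\phi(Y^u)\mid\F_{s-1}]=\E\Big[\frac{M_u}{M_{s-1}}\int\phi\,d\mu_u\,\Big|\,\F_{s-1}\Big]\le3\,\E[\phi(Y)\mid\F_{s-1}].
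\end{equation}

\emph{Step 2: an inequality along each path.} Write $f^s=f(Y^s)$ and $D^s=D(Y^s)$. A jump at step $s$ changes only the coordinates $\ell_s$ and $j$. So $|f^s-f^{s-1}|\le2\eta\le1$, and by \eqref{eq:weights}, for $v<u$,
\begin{equation}\label{eq:window}
f^u-f^v\le\alpha_j(Y^u)+\sum_{s\in(v,u]}\chi_s\,\alpha_{\ell_s}(Y^u).
\end{equation}
A \emph{window} is an integer interval $(i2^a,(i+1)2^a]\subseteq(0,m]$ with integers $i,a\ge0$. Each step lies in $L$ windows, and each interval $(v,u]$ is a disjoint union of at most $2L$ windows. Put
\[\Gamma=\sum_{\text{windows }(v,u]}\ \sum_{s\in(v,u]}\chi_s\sqrt{D^uD^s}\;\alpha_{\ell_s}(Y^u).\]
We show that
\begin{equation}\label{eq:path}
\psi(Y^m)-\psi(Y^0)\le15\,\big(D(Y)\,\alpha_j(Y)\one\{h\not\equiv0\}+\Gamma\big).
\end{equation}
If $h\equiv0$ there are no jumps, so we may assume $h\not\equiv0$. We may also assume $f^m>f^0$. Let $D^*=\max(D^m,D^0)$, and let $f^*\in\{f^m,f^0\}$ be the corresponding value of $f$. Then
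\[\psi(Y^m)-\psi(Y^0)\le D^*\min(1,\,f^m-f^0).\]

Suppose first that $|f^s-f^*|\le1$ for all $s$. Then $D^*\le eD^s$ for all $s$, and \eqref{eq:path} follows from \eqref{eq:window} for the window $(0,m]$.

Suppose next that $|f^s-f^*|>1$ for some $s$. If $f^s>f^*+1$, the path descends through $[f^*,f^*+1]$ between $Y^s$ and $Y^0$. If $f^s<f^*-1$, it descends through $[f^*-1,f^*]$ between $Y^m$ and $Y^s$. Take a shortest such descent, from $Y^u$ to $Y^v$. Then $f^u-f^v\ge1$, and all of $f^v,\dots,f^u$ are within $2$ of $f^*$. So $D^*\le e^2D^s$ for $v\le s\le u$. Split $(v,u]$ into at most $2L$ windows and add up \eqref{eq:window} over them. The terms $\alpha_j$ contribute at most $2L\eta\le1/2$, so the other terms contribute at least $1/2$. Hence $D^*\le2e^2\Gamma$, which gives \eqref{eq:path}.

\emph{Step 3: expectations.} Since $M_m\le3/2$, the first term on the right of \eqref{eq:path} contributes at most $23\,\EQ[\alpha_j(Y)\one\{h\not\equiv0\}]$. For a term of $\Gamma$, we first replace $\chi_s$ by the bound $|\gamma_sr_s(Y^s)|$ on its conditional expectation given $\F_m$ and $Y^m,\dots,Y^s$. We then apply the Cauchy--Schwarz inequality given $\F_{s-1}$. By \eqref{eq:compare},
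\[\E'[D^u\alpha_{\ell_s}(Y^u)^2\mid\F_{s-1}]\le3D_{s-1}w_s,\qquad\E'[D^sr_s(Y^s)^2\mid\F_{s-1}]\le3D_{s-1}\delta_s^2 .\]
So the expectation of the term is at most
\[3\,\E'\big[|\gamma_s|D_{s-1}\sqrt{w_s}\,\delta_s\big]=3\,\E\big[|h_s|D_{s-1}\sqrt{w_s}\,\delta_s\big]=3\,\EQ\big[|h_s|\sqrt{w_s}\,\delta_s\big].\]
Each $s$ occurs in $L$ terms, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lsi}
Under \eqref{eq:hyp}, $\Ent(D(Y))\le CL^2B\log(en)\,\lambda^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:budget} it suffices to bound $\mathcal E=\EQ\sum_sg_s^2$. Fix $j$ and put
\[z_s=g_s\one\{j_s=j\},\qquad Z_s=\sum_{u\le s}z_u\eps_u,\qquad W=\sum_sz_s^2,\qquad\mathcal E_j=\EQ W=\EQ Z_m .\]
Then $\mathcal E=\sum_j\mathcal E_j$.

We cut $Z$ into bounded pieces. The process $R_s=\max_{u\le s}(|Z_{u-1}|+|z_u|)$ is predictable and nondecreasing, and it dominates $|Z_{s-1}|$ and $|Z_s|$. For $a\in\mathbb Z$ let
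\[h^a_s=2^{-a-2}z_s\,\one\{2^{a-1}<R_s\le2^a\}.\]
The steps selected by the indicator form an interval. So each partial sum of $h^a_s\eps_s$ is $2^{-a-2}$ times a difference of two numbers of size at most $2^a$. Hence $h^a$ satisfies the assumptions of Lemma~\ref{lem:free}. Moreover,
\[z_s=\sum_a2^{a+2}h^a_s,\qquad|z_s|=\sum_a2^{a+2}|h^a_s|,\qquad\sum_a2^{a+2}\one\{h^a\not\equiv0\}\le16R_m .\]
Applying Lemma~\ref{lem:free} to each $h^a$ and summing, we obtain
\begin{equation}\label{eq:Ej}
\mathcal E_j\le368\,\EQ[\alpha_j(Y)R_m]+45L\,\EQ\sum_s|z_s|\sqrt{w_s}\,\delta_s .
\end{equation}

Under $Q$, the process $N_s=Z_s-\sum_{u\le s}z_u^2$ is a martingale with $\EQ N_m^2\le\mathcal E_j$. Also $R_m\le\max_s|N_s|+W+\sqrt W$. By Doob's inequality and $\alpha_j\le\eta$,
\[\EQ[\alpha_j(Y)R_m]\le\eta\,\mathcal E_j+3\sqrt{\mathcal E_j\,\EQ\alpha_j(Y)^2}.\]
Insert this in \eqref{eq:Ej} and sum over $j$. Since $368\eta\le1/2$, the Cauchy--Schwarz inequality gives
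\[\mathcal E\le\frac{\mathcal E}2+1104\,\lambda\sqrt{\mathcal E}+45L\sqrt{\mathcal E}\,\Big(\EQ\sum_sw_s\delta_s^2\Big)^{1/2}.\]
By \eqref{eq:light} and \eqref{eq:budget}, the last expectation is at most $2\lambda^2B\log(en)$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $Y$ be a networked sample of degree $2$ with values in $[q]^n$, and let $\Lambda=CB\log^3(nB)$. For every Talagrand function $F$ and every $t>0$,
\[\Pr\big(|F(Y)-\E F(Y)|\ge t\big)\le3e^{-t^2/\Lambda}.\]
In particular, for every nonempty $A\subseteq[q]^n$,
\[\Pr(Y\in A)\,\Pr\big(d_T(Y,A)\ge t\big)\le3e^{-t^2/(4\Lambda)}.\]
\end{theorem}

\begin{proof}
Let $Y'$ be the approximation from Lemma~\ref{lem:bits} with error $e^{-n}$. For this sample, $L\le C\log(nB)$. Fix $\lambda_0>0$ and take $\tau=\eta/\lambda_0$ in Lemma~\ref{lem:trunc}. For $0<\lambda\le\lambda_0$, the function $f=\lambda F_\tau$ satisfies \eqref{eq:hyp}. Lemma~\ref{lem:lsi}, for both signs, and Herbst's argument give
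\[\log\E e^{\pm\lambda_0(F_\tau(Y')-\E F_\tau(Y'))}\le CL^2B\log(en)\,\lambda_0^2 .\]
Replacing $F_\tau$ by $F$ adds at most $\lambda_0/(4\tau)=200L\lambda_0^2$. As $\lambda_0$ is arbitrary,
\[\Pr\big(|F(Y')-\E F(Y')|\ge t\big)\le2\exp\Big(-\frac{t^2}{CB\log^3(nB)}\Big).\]
Passing from $Y'$ to $Y$ changes the mean by at most $\sqrt n\,e^{-n}\le1$ and probabilities by at most $e^{-n}$. This proves the first claim for $2\le t\le\sqrt n$, after enlarging $C$. For other $t$ it is trivial.

For the second claim take $F=d_T(\cdot,A)$. At least one of the two events is contained in $\{|F(Y)-\E F(Y)|\ge t/2\}$.
\end{proof}

\begin{corollary}\label{cor:convex}
Let $\xi=(\xi_1,\dots,\xi_n)$ be a networked sample of degree $k$ with each $\xi_i$ in the unit ball of $\R^d$. Let $F:\R^{nd}\to\R$ be convex and $1$-Lipschitz. Then for all $t>0$,
\[\Pr\big(|F(\xi)-\E F(\xi)|\ge t\big)\le
\begin{cases}
3\exp\big(-t^2/(Cd\log^4(nd))\big)&\text{if }k\le2,\\[2pt]
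3\exp\big(-t^4/(Ck^2nd\log n)\big)&\text{for every }k.
\end{cases}\]
\end{corollary}

\begin{proof}
Round each $\xi_i$ to an $n^{-1/2}$-net of the ball with $q\le(3\sqrt n)^d$ points. This keeps the degree and changes $F$ by at most $1$. For $t\ge4$ apply Theorems~\ref{thm:two} and~\ref{thm:all} to $F/2$. For $t<4$ the bounds are trivial.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The next theorem shows that Theorem~\ref{thm:two} does not extend to degree three, and that \eqref{eq:quartic} has the right form. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, and for each of the following items, there are a networked sample $Y$ of $n$ examples and a Talagrand function $F$ with constant weights that have the stated properties.
\begin{enumerate}
\item[(a)] The degree is $3$, $q\le n^C$, and $\Var F(Y)\ge c\,n^{1/5}/\log^2n$.
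\item[(b)] The degree is $4$, $q=2$, and $\Var F(Y)\ge c\,n^{1/7}/\log^2n$.
\item[(c)] The degree is any fixed $k\ge9$, $q=2$, and $\Var F(Y)\ge c_k\,n^{1/2-C/\sqrt k}$, where $c_k>0$ depends only on $k$.
\item[(d)] The degree is any $k\ge\lceil\log n\rceil^2$, $q=2$, and for any prescribed $0<t\le c\sqrt n/\log^2n$,
\[\Pr\big(F(Y)-\E F(Y)\ge t\big)\ge c\exp\Big(-\frac{Ct^4\log^{10}n}{k^2n}\Big).\]
\end{enumerate}
In (b)--(d) one can take $Y\in\{-1,1\}^n$ and $F$ convex and $1$-Lipschitz on $\R^n$. For degree $3$ and any $\epsilon>0$ there is a dimension $d=d(\epsilon)$ in which convex $1$-Lipschitz functions of networked unit vectors reach variance $n^{1/5-\epsilon}$ for all large $n$.
\end{theorem}

\noindent\textbf{Remark.} In (a) and (b) the fractional matching number, which is the effective sample size of \citet{wang}, is at least $n/4$. The weights are constant, so these examples also refute McDiarmid's inequality with unequal constants. For binary examples of degree $4$, that inequality thus holds up to a constant factor when its constants are equal, by \eqref{eq:mcd}. It fails by a power of $n$ when they take two positive values.

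\section{Application: statistics of networked training data}\label{sec:application}

Let the examples, including their labels, take $q$ values. Let $\mathcal L$ be any closed nonempty class of loss functions $\phi:[q]\to[0,1]$, and let $0<\delta<1$.

\subsection{Uniform deviations}

The largest gap between expected and empirical risk is
\[\Delta(Y)=\max_{\phi\in\mathcal L}\frac1n\sum_i\big(\E\phi(Y_i)-\phi(Y_i)\big).\]
It changes by at most $1/n$ when one example changes. By \eqref{eq:mcd}, with probability at least $1-\delta$,
\[|\Delta(Y)-\E\Delta(Y)|\le k\sqrt{8B\log(2/\delta)/n}.\]
The bound depends neither on $\mathcal L$ nor on the number of objects in an example.

\subsection{Multiplicative bounds and eigenvalues in degree two}

Let $S(y)=\max_{\phi\in\mathcal L}\sum_i\phi(y_i)$. If $\phi$ is a maximizer at $y$, then $\sqrt S$ has weights $\alpha_i(y)=\phi(y_i)/\sqrt{S(y)}$, read as zero when $S(y)=0$. So $\sqrt S$ is a Talagrand function. In degree two, Theorem~\ref{thm:two} gives
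\[S(Y)\le2\,\E S(Y)+2\Lambda\log(3/\delta)\]
with probability at least $1-\delta$. After division by $n$, the confidence term has order $1/n$ up to logarithms, which is the form needed for fast rates.

Finally, consider a symmetric $N\times N$ matrix whose entries on and above the diagonal lie in $[-1,1]$ and form a networked sample of degree two. Its largest eigenvalue is a convex $\sqrt2$-Lipschitz function of these entries. By Corollary~\ref{cor:convex} it has Gaussian tails at scale $O(\log^2N)$. Theorem~3.2 of \citet{paulin} gives the scale $O(\sqrt l)$, which is of order $N$ when every two entries share an object.

\section{Concluding remarks}

For examples of bounded description length, a bound on the degree alone yields nonlinear concentration inequalities. Unlike the bounds for sums, they do not simply lose a factor $k$. Talagrand's inequality holds up to logarithms in degree two, fails polynomially in degree three, and takes a quartic form for large degree.

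Three questions remain open. We do not know whether the factor $\log^3(nB)$ in Theorem~\ref{thm:two} can be removed. Our counterexample of degree three uses $O(\log n)$ bits per example, so for single bits we have settled $k\le2$ and $k\ge4$ but not $k=3$. And for a fixed $k\ge3$ we have not found the exact growth exponent of the variance. We have shown that it is at most $1/2$ and tends to $1/2$ as $k$ grows.

\appendix

\section{Proofs Omitted from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Delete unread objects and merge objects that have the same readers. If $k=2$, at most $n^2$ objects remain. We replace them one at a time.

Let $\pi_x$ be the law of $Y$ when the object $X_v$ is set to $x$, and let $\pi$ be the law of $Y$. Draw $N=2^\beta$ independent copies $x_1,\dots,x_N$ of $X_v$. Since $\Var\pi_{X_v}(y)\le\pi(y)$,
\[\E\sum_y\Big|\frac1N\sum_a\pi_{x_a}(y)-\pi(y)\Big|\le\sum_y\sqrt{\pi(y)/N}\le\sqrt{q^n/N}.\]
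Fix a draw that achieves this bound, and replace $X_v$ by a uniform choice among $x_1,\dots,x_N$. This choice is a function of $\beta$ fair bits with the same readers as $X_v$. The total error tends to zero as $\beta$ grows. For $k=2$ it is at most $e^{-n}$ once $N\ge q^nn^4e^{2n}$, which requires only $\beta\le CnB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\alpha$ be the weights of $F$, and define
\[F_\tau(y)=\max_z\Big\{F(z)-\sum_{i:\,z_i\ne y_i}\min(\alpha_i(z),\tau)\Big\}.\]
The choice $z=y$ gives $F_\tau\ge F$. The bound $F_\tau\le F+1/(4\tau)$ follows from \eqref{eq:weights} and $(a-\tau)_+\le a^2/(4\tau)$. If $z$ is a maximizer for $y$, then using the same $z$ for $y'$ gives
\[F_\tau(y)-F_\tau(y')\le\sum_{i:\,y_i\ne y_i'}\min(\alpha_i(z),\tau).\qedhere\]
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:lower}}\label{app:lower}

In all constructions the objects are $m$ fair bits $X\in\{0,1\}^m$, and $Y=Y(X)$. If a construction uses fewer than $n$ examples, we add constant examples of weight zero. For $\alpha\in\R_+^n$ write $d_\alpha(y,y')=\sum_{i:y_i\ne y_i'}\alpha_i$.

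\begin{lemma}\label{lem:sep}
Let $\|\alpha\|_2\le1$, $\sigma>0$ and $\sqrt m\le u_0\le m/8$. Suppose that $d_\alpha(Y(x),Y(x'))\ge\sigma$ whenever $x$ and $x'$ differ in at least $u_0$ places. Then some $F$ with constant weights $\alpha$ satisfies
\[\Pr\big(F(Y)-\E F(Y)\ge\sigma/2\big)\ge c\,e^{-Cu_0^2/m}.\]
If $u_0=\sqrt m$, then $\Var F(Y)\ge c\sigma^2$.
\end{lemma}

\begin{proof}
Let $A=\{Y(x):\sum_vx_v\le m/2\}$ and $F=\min(\sigma,d_\alpha(\cdot,A))$. Then $F(Y)=0$ with probability at least $1/2$, so $\E F(Y)\le\sigma/2$. Also $F(Y)=\sigma$ whenever $\sum_vX_v\ge m/2+u_0$. By the standard lower bound for binomial tails, this event has probability at least $c\,e^{-Cu_0^2/m}$.
\end{proof}

The next lemma is the usual expansion estimate for random sparse parity checks.

\begin{lemma}\label{lem:checks}
Let $p\ge3$ be an integer, $0<\theta\le1$, $\kappa=(p-\theta)/2$ and $1\le T\le m$. If $h\ge pT(2^{p+4}m/T)^{1/\kappa}$, then there are $h$ parity checks, with each bit in at most $p$ of them, such that flipping any $u\le T$ bits changes at least $\theta u$ checks.
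\end{lemma}

\begin{proof}
Let each bit choose $p$ checks independently and uniformly. Each check adds up the bits that chose it, with multiplicity, modulo two. For a set of $u$ bits, call one of their $pu$ choices a repeat if it equals an earlier one. If there are fewer than $\kappa u$ repeats, then at least $pu-2\kappa u=\theta u$ checks are chosen exactly once, and these change. The probability of at least $\kappa u$ repeats is at most $2^{pu}(pu/h)^{\kappa u}$. So the failure probability is at most
\[\sum_{1\le u\le T}\Big[\frac{em}u\,2^p\Big(\frac{pu}h\Big)^\kappa\Big]^u .\]
Since $\kappa\ge1$, the bracket is nondecreasing in $u$. At $u=T$ it is at most $e/16$. Hence the sum is less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{(a)} Let $m=\lfloor n/2\rfloor$, $h=\lceil m^{4/5}\rceil$, $T=m^{3/5}$ and $b=\lceil2\log m\rceil$. There are $m$ examples that each report one bit, and $h$ further examples, the hubs. Each bit is also read by two hubs, chosen independently and uniformly. So the degree is three.

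For a set $N$ of $a\le T$ hubs, the number of bits with both hubs in $N$ is binomial with mean $m(a/h)^2\le a$. It reaches $ba$ with probability at most $(e/b)^{ba}\le m^{-2a}$. There are at most $m^a$ such sets. So we can fix a choice in which every set of $1\le a\le T$ hubs spans fewer than $ba$ bits.

Hub $i$ reports $\sum_vX_v\omega_{iv}\in\mathbb F_2^\beta$. The sum is over the bits it reads, the $\omega_{iv}$ are independent uniform vectors, and $\beta=2\lceil\log_2h\rceil+2b+6$. Thus $q=2^\beta\le n^C$.

For a nonempty set $U$ of bits, let $N(U)$ be the set of hubs that read some bit of $U$. When $U$ is flipped, each hub in $N(U)$ keeps its value with probability $2^{-\beta}$, independently over hubs and regardless of $X$. For $a\le T$, at most $h^a2^{ba}$ sets $U$ have $|N(U)|=a$. For each of them, at least half of these hubs keep their value with probability at most $2^a2^{-\beta a/2}$. The union bound gives at most $\sum_{a\ge1}4^{-a}<1$. So we can fix the $\omega_{iv}$ such that flipping any $U$ with $|U|\le T/2$ changes at least $|N(U)|/2\ge|U|/(2b)$ hubs.

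Give weight $(2m)^{-1/2}$ to the examples that report one bit, and weight $(2h)^{-1/2}$ to the hubs. Flipping $u\ge\sqrt m$ bits then moves $Y$ by at least $\sqrt m/(2b\sqrt{2h})$ if $u\le T/2$, and by at least $T/(2\sqrt{2m})$ otherwise. Both quantities are at least $c\,m^{1/10}/\log m$. Apply Lemma~\ref{lem:sep}.

\emph{(b)} Keep the $m$ examples that report one bit. As hubs take the checks of Lemma~\ref{lem:checks} with $p=3$, $\theta=1/\log m$ and $T=m^{4/7}$. Since $1/\kappa\le2/3+\theta$, we can take $h\le Cm^{6/7}$. With weights as in (a), flipping $u\ge\sqrt m$ bits moves $Y$ by at least
\[\min\Big(\frac{\theta\sqrt m}{\sqrt{2h}},\ \frac T{\sqrt{2m}}\Big)\ge\frac{c\,m^{1/14}}{\log m}.\]
Apply Lemma~\ref{lem:sep}.

\emph{(c) and (d)} We use one system of checks for each size of flip. Let $p\ge3$ and $K\ge1$ be integers, and let $\rho=m^{1/p}$. For $a=1,\dots,p$ apply Lemma~\ref{lem:checks} with $\theta=1$ and $T_a=\rho^a$. Since $\kappa\ge p/3$, it suffices to take $h_a=\lceil128p\rho^3T_a\rceil$ checks. Report each check of level $a$ in $K_a=\min(K,\lceil m/T_a\rceil)$ separate examples, each of weight $(pK_ah_a)^{-1/2}$. The weights have norm one, the degree is at most $p^2K$, and there are at most $512p^2\rho^3m$ examples.

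Suppose that $u\ge u_0$ bits are flipped, and choose $a$ with $T_a/\rho\le u\le T_a$. At least $u$ checks of level $a$ change. So the squared distance moved by $Y$ is at least
\begin{equation}\label{eq:multi}
\frac{u^2K_a}{ph_a}\ge\frac{uK_a}{256p^2\rho^4}\ge\frac{\min(Ku_0,m)}{256p^2\rho^5}.
\end{equation}

For (c) take $K=1$, $p=\lfloor\sqrt k\rfloor$ and $u_0=\sqrt m$, and let $m$ be the largest integer with $512p^2m^{1+3/p}\le n$. Lemma~\ref{lem:sep} gives
\[\Var F(Y)\ge c_k\,m^{1/2-5/p}\ge c_k\,n^{1/2-C/\sqrt k}.\]

For (d) take $p=\lceil\log n\rceil$, $K=\lfloor k/p^2\rfloor$ and $m=\lfloor n/(512e^3p^2)\rfloor$, so that $\rho\le e$. Put $A=256e^5p^2$ and $u_0=\max(\sqrt m,\,4At^2/K)$. The assumption on $t$ ensures that $4At^2\le m/8$. By \eqref{eq:multi}, Lemma~\ref{lem:sep} applies with $\sigma=2t$. The claim follows because
\[\frac{u_0^2}m\le1+\frac{16A^2t^4}{K^2m}\le1+\frac{Ct^4\log^{10}n}{k^2n}.\]

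\emph{Convex versions.} Let $\iota$ map $[q]$ to unit vectors in $\R^d$ at mutual distance at least $\zeta$. For $F$ with constant weights $\alpha$, define
\[\widetilde F(\xi)=\max_{z\in[q]^n}\Big\{F(z)-\frac2{\zeta^2}\sum_i\alpha_i\big(1-\langle\iota(z_i),\xi_i\rangle\big)\Big\}.\]
This function is convex and $2\zeta^{-2}$-Lipschitz on $\R^{nd}$. Distinct symbols have inner product at most $1-\zeta^2/2$, so $\widetilde F(\iota(y_1),\dots,\iota(y_n))=F(y)$ by \eqref{eq:weights}.

For $q=2$ take $d=1$ and $\zeta=2$. In (a), a packing of the sphere gives $\zeta\ge c\,n^{-C/(d-1)}$. The function $\zeta^2\widetilde F/2$ is $1$-Lipschitz and has variance $\zeta^4\Var F(Y)/4$. If $d$ is large enough in terms of $\epsilon$, this exceeds $n^{1/5-\epsilon}$ for all large $n$.
\end{proof}

\end{document}
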